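# The Effective Key Length of Learning Rate Perturbation in Federated Learning with Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rate perturbation (LRP) defends federated learning by drawing a secret learning rate at each of the $E$ local steps. Wan et al. argue that a server which tries to undo the defense by guessing must guess every rate. We determine how far this argument can be taken for one round, a fixed number of mini-batches, a fixed total learning rate, and uniformly analytic losses.

At precision $E^{-a}$, with $a>1/2$ fixed, the schedule is worth only $O((\log E)^{\lfloor 2a\rfloor+1})$ bits. Quasi-polynomially many random guesses therefore include one that reproduces local training on all datasets at once. The same bound limits the information about the data that secret rates can hide in an upload with Gaussian noise of that size.

We also construct least-squares problems, with three or more mini-batches visited cyclically, that attain this exponent whenever $2a$ is not an integer. For quadratic losses these upper and lower bounds agree up to a constant factor. In the same setting, $\Theta(\log^2E)$ bits of precision are necessary and sufficient for the worst-case secret to reach $\Omega(E)$ bits.

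## 1. Introduction

In federated learning (FL) [14], a client trains on its own data and uploads the resulting model. A curious server can attack the upload by searching for data that would have produced it [19]. When the client takes several steps, a direct attack simulates those steps [6], which requires the learning rates.

Wan et al. [17] proposed to withhold them. In their defense, LRP, each local step uses a fresh rate drawn uniformly from an interval. They prove a convergence guarantee and report that several attacks fail against it.

**The guessing argument.** The main privacy experiments in [17] use one local step. For longer training, Section 6 of that paper argues that guessing is expensive because there is one unknown per step. This treats the schedule as a key whose length grows linearly with $E$. However, the server sees only the endpoint of training, and very different schedules may have almost the same endpoint.

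This leads us to ask: *How much of the secret schedule survives in the upload?* We measure it in two ways. The *key length* is the logarithm of the number of guesses needed to reproduce local training to a given precision. The *concealment* is the information about the data that the server loses by not knowing the schedule.

For a fixed number of mini-batches and a fixed total learning rate, our contributions are:

- *A limit on a whole family of defenses.* For uniformly analytic losses, convex or not, both quantities are polylogarithmic in $E$ at inverse-polynomial precision. This holds for any law of the rates within LRP's range, and with a secret batch order, provided the epochs are independent and identically distributed.
- *Matching constructions.* With at least three mini-batches visited cyclically, uniform LRP attains the exponent in this limit on well-conditioned least-squares problems, except possibly at the precisions where the exponent jumps. Changing the distribution within this family cannot raise the exponent.
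- *A precision threshold.* The key length is $E^{o(1)}$ at $o(\log^2E)$ bits of precision. On our constructions it is $\Omega(E\log E)$ at $C\log^2E$ bits.

## 2. Related Work

### 2.1. Gradient Inversion with Hidden Local Training

The cosine objective of Geiping et al. [10] ignores scale, so it is unaffected by a single hidden rate. Dimitrov et al. [6] simulate multi-step training. Zhu et al. [18] replace the trajectory by a one-parameter surrogate, and Ghosh and Bhattacharya [11] use a path integral surrogate. Song et al. [16] handle hidden batch partitions by interpolating between the initial and final models. SPEAR [7] avoids simulation by exploiting low rank and ReLU sparsity.

These works suggest that an attacker needs much less than the full trajectory. To our knowledge, no earlier work determines how much is needed as a function of precision, or bounds the information hidden by LRP from both sides.

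### 2.2. Iterated Sums and Metric Entropy

Our upper bound uses a discrete Chen–Fliess expansion [3, 9], whose coefficients are iterated sums [5], together with Hoeffding's decomposition [12]. The closest precedent is the work of Even-Zohar, Lakrec and Tessler [8], who sort subsequence statistics of a fixed length by their order of magnitude. We need words of growing length, and we need their joint entropy, which covariances do not determine.

Our exponent is that of the entropy of analytic functions of several variables [13]. Coding an entire diffusion path takes polynomially many bits in the inverse precision [4], whereas here only the endpoint matters. Our determinant estimate is a discrete relative of the nondegeneracy arguments of Malliavin calculus [15]. It uses inequalities of Carbery and Wright [2] and Ball [1].

## 3. Preliminaries

### 3.1. Local Training with LRP

A client has $B$ mini-batches, with losses $\mathcal L=(\mathcal L_1,\dots,\mathcal L_B)$ on $\mathbb R^d$. We identify its data with $\mathcal L$ and translate the broadcast model to $W_0=0$. It performs $E=BN$ steps, grouped into $N$ *epochs* of $B$ consecutive steps:

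$$W_t=W_{t-1}-\eta_t\nabla\mathcal L_{i_t}(W_{t-1}).\tag{1}$$

The *schedule* is $\omega=(i_t,\eta_t)_{t\le E}$, and the endpoint is $W_E(\mathcal L,\omega)$. A schedule is *admissible* if every rate lies in $[0,h]$, where $h=2T/E$. In *cyclic LRP*, each epoch visits the batches in the order $1,\dots,B$, and the rates are independent and uniform on $[0,h]$.

Thus $T$ is the expected total learning rate of LRP in one round. We keep it fixed as $E$ grows. The convergence theorem of [17] uses this scaling too: its mean rates sum to at most $2/\mu$ per round, where $\mu$ is the strong convexity constant.

Logarithms are natural. Throughout,

$$\lambda=\log E,\qquad \varepsilon=E^{-a},\qquad b=\log(1/\varepsilon)=a\lambda .$$

### 3.2. Key Length and Concealment

For a class $\mathcal F$ of losses with uniformly bounded endpoints, put

$$\operatorname{dist}_{\mathcal F}(\omega,\omega')=\sup_{\mathcal L\in\mathcal F}\|W_E(\mathcal L,\omega)-W_E(\mathcal L,\omega')\|.$$

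The **key length** is

$$K_{\mathcal F}=\min\Big\{\log|\mathcal G| :\ \mathbb E\min_{\omega'\in\mathcal G}\operatorname{dist}_{\mathcal F}(\omega,\omega')^2\le\varepsilon^2\Big\},\tag{2}$$

where $\mathcal G$ ranges over lists of admissible schedules. The list does not depend on the data.

For the second measure, let $\mathcal L\in\mathcal F$ be random and independent of $\omega$. The server observes $Y=W_E(\mathcal L,\omega)+\varepsilon Z$, where $Z$ is an independent standard Gaussian vector. The **concealment** is

$$\Delta_{\mathcal F}=\sup\big[I(\mathcal L;Y\mid\omega)-I(\mathcal L;Y)\big],\tag{3}$$

with the supremum over dimensions and priors on $\mathcal L$.

**Proposition 1.** $\Delta_{\mathcal F}\le K_{\mathcal F}+1/2$.

*Proof.* Expanding $I(\mathcal L,\omega;Y)$ in both orders gives

$$I(\mathcal L;Y\mid\omega)-I(\mathcal L;Y)=I(\omega;Y\mid\mathcal L)-I(\omega;Y).\tag{4}$$

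Fix $\mathcal L$ and an optimal list $\mathcal G$. Let $Q$ be the uniform mixture of the laws of $Y$ under the schedules in $\mathcal G$. The information between $\omega$ and $Y$ is at most $\mathbb E\,\mathrm{KL}(P_{Y|\omega}\|Q)$. Keeping only the nearest component of $Q$ bounds this by $\log|\mathcal G|+\varepsilon^2/(2\varepsilon^2)$. ∎

## 4. Secrecy of Learning Rate Perturbation

### 4.1. Full-Batch and Mini-Batch Training

Consider first a single quadratic loss with Hessian $H$ and initial gradient $g$, both of norm at most one. Write $\sigma_p$ for the $p$-th elementary symmetric polynomial. Then

$$W_E=\sum_{p\ge1}(-1)^p\sigma_p(\eta_1,\dots,\eta_E)H^{p-1}g,\qquad 0\le\sigma_p\le(2T)^p/p!.$$

Only $O(b/\log b)$ terms matter at precision $\varepsilon$. Rounding their coefficients gives a key of length $O(b^2/\log b)$, however many steps are taken.

With several mini-batches the steps no longer commute, and the times at which the rates fluctuate also matter. Heuristically, a joint effect of $k$ fluctuations has size $E^{-k/2}$ and depends analytically on $k$ times. It becomes visible when $a>k/2$, and should then contribute about $\lambda^k$ numbers of $\lambda$ bits each. The next section makes this count rigorous.

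### 4.2. Secrecy Analysis

**Assumption 1.** *The schedule is admissible, and its epochs are independent and identically distributed with a known law.*

This covers cyclic order, random reshuffling and sampling with replacement. Rates within an epoch may be dependent.

**Assumption 2.** *Some convex set $\Omega\subset\mathbb R^d$ contains the iterates of every admissible schedule. Each $\nabla\mathcal L_i$ extends holomorphically to a neighborhood of $\Omega+\{y\in\mathbb C^d:\|y\|\le1\}$ and has norm at most $1$ on that set.*

A radius $\rho$ and a bound $G$ reduce to this form on replacing $T$ by $TG/\rho$ and $\varepsilon$ by $\varepsilon/\rho$. A fixed tanh, softplus or GELU network with square or cross-entropy loss has such constants whenever its data and iterates stay in fixed bounded sets.

Let $\mathcal A$ be the class of all losses, in all dimensions, that satisfy Assumption 2. Let $\mathcal Q\subset\mathcal A$ consist of the quadratic ones. Constants below may depend on $B$ and $T$, and on $a$ or $k$ when these are fixed.

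**Theorem 1.** *Fix $B\ge3$ and $T>0$, use cyclic LRP, and let $E\to\infty$.*

*(i) Fix $a>1/2$ with $2a\notin\mathbb Z$, and let $k=\lfloor2a\rfloor$. Then*

$$K_{\mathcal Q},\ \Delta_{\mathcal Q}=\Theta\!\left(\frac{(\log E)^{k+1}}{(\log\log E)^{k}}\right).\tag{5}$$

*The quantities $K_{\mathcal A}$ and $\Delta_{\mathcal A}$ are at least of this order and are $O((\log E)^{k+1})$.*

*(ii) If $a\to\infty$ and $a=o(\log E)$, all four quantities equal*

$$\left(\frac{\log E}{a}\right)^{(2+o(1))a}=E^{o(1)}.\tag{6}$$

*(iii) There is a constant $C$ such that all four quantities are $\Omega(aE)$ whenever $a\ge C\log E$.*

Since $K_{\mathcal A}$ increases with $a$, parts (ii) and (iii) give the threshold at $\Theta(\log^2E)$ bits. Theorem 1 follows from two more general bounds.

**Theorem 2 (upper bound).** *Let $B\ge1$ and let Assumption 1 hold. For all sufficiently large $E$ and every integer $1\le k\le\lambda/2$ with*

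$$b\le\tfrac{k+1}{2}(\lambda-k-3\log\lambda),\tag{7}$$

*we have $K_{\mathcal A}\le\lambda\,(C\lambda/k)^k$. For fixed $k$, also $K_{\mathcal Q}=O(\lambda^{k+1}/(\log\lambda)^k)$. These bounds are uniform over the law of an epoch.*

**Theorem 3 (lower bound).** *Use cyclic LRP with $B\ge3$, $E\ge4T$ and $b\ge2$. Let $k\ge1$ and $n\ge2$ be integers such that $D=n^k$ satisfies $8Dkn\le N$. Then*

$$\Delta_{\mathcal Q}\ge\frac D2\Big(b-\frac{k\lambda}{2}-Ckn\log D-\frac{Cb}{\log b}\Big)-b-1.\tag{8}$$

*The construction uses strongly convex least-squares losses with a common minimizer and condition number at most $10$.*

The proofs are in the Appendix.

### 4.3. Guessing Algorithm

The server does not have to construct the list in (2). It can run the client's own sampler.

> **Algorithm 1** Gradient inversion with sampled schedules
>
> **Input:** an upload $W$, a set $\mathcal C\subset\mathcal A$ of candidate datasets, and a number $J$.
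>
> **for** $j=1,\dots,J$ **do**
>
> 1. Draw an independent schedule $\omega_j$ from the client's law.
> 2. Minimize $\|W_E(\mathcal L',\omega_j)-W\|$ over $\mathcal L'\in\mathcal C$.
>
> **Output:** the $J$ reconstructions.

**Corollary 1.** *Let Assumption 1 hold and fix $a>1/2$. For some $J=\exp(O(\lambda^{\lfloor2a\rfloor+1}))$, with probability $1-E^{-\Omega(1)}$, one of the objectives in Algorithm 1 is within $E^{-a}$ of the objective built from the true schedule, uniformly over $\mathcal C$.*

*Proof.* Put $k=\lfloor2a\rfloor$ and choose $a<a'<(k+1)/2$. Take the list $\mathcal G$ of Theorem 2 at precision $E^{-a'}$. Assign each schedule within $E^{-a}/2$ of $\mathcal G$ to a nearest entry. By Markov's inequality, the true schedule is unassigned with probability at most $4E^{-2(a'-a)}$.

Let $p_g$ be the probability of assignment to $g$. The probability that the true schedule is assigned and no guess shares its entry is $\sum_gp_g(1-p_g)^J\le|\mathcal G|/J$. Take $J=E|\mathcal G|$ and use the triangle inequality. ∎

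The corollary bounds the number of inversion runs. It does not make an individual run easier, or identify which run used the good guess.

## 5. Discussion

Wan et al. also hide each client's mean rate. This adds little to the key. If all rates are multiplied by a secret $\theta\in[0,1]$, changing $\theta$ to $\theta'$ moves the endpoint by at most $2Te^{2T}|\theta-\theta'|$. Taking the union of our lists over a grid of values of $\theta$ adds $b+O(1)$ to the bound and at most doubles the error.

Our results concern one round and are asymptotic in $E$. They give no numerical estimate for the experiments of [17]. They do not cover ReLU networks, or a single pass in which $B$ grows with $E$. The lower bounds use specially built data, and the concealed information need not be perceptually meaningful. Part (iii) therefore does not certify privacy for a given application.

## 6. Conclusion and Future Work

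For analytic losses and fixed $B$ and $T$, the secrecy of LRP is governed mainly by the precision of the upload. At inverse-polynomial precision, $E$ secret rates amount to a polylogarithmic key, and uniform rates already attain the best exponent on our constructions. A key of linear length requires order $\log^2E$ bits of precision.

The iterated-logarithm factor for general analytic losses remains open. So do the exact orders when $2a$ is an integer or $B\le2$.

## Appendix A. Proof of Theorem 2

### A.1. One Block of Epochs

Let $\mathcal V$ be the set of tuples $V=(V_1,\dots,V_B)$ of vector fields that are holomorphic near the closed unit ball of some $\mathbb C^d$ and bounded by $1$ on it. Consider a block of $\ell$ epochs with $\tau=\ell Bh<1$.

Let $\Psi(\omega)(V)$ be the endpoint of the steps $x\mapsto x+\eta_tV_{i_t}(x)$, started at $0$. We regard $\Psi(\omega)$ as an element of the real normed space $\mathcal X$ of bounded vector-valued functions on $\mathcal V$, with the supremum norm. Note that $\|\Psi\|\le\tau$.

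**Lemma 1.** *Suppose $\tau\le1/(25B)$ and $1\le m\le\sqrt\ell$. Then $\Psi=M+\mathcal R$, where $M$ takes values in a deterministic subspace of dimension at most $2(3B)^k\binom{m+k}{k}$ and*

$$(\mathbb E\|\mathcal R\|^2)^{1/2}\le\tau^m+(m/\sqrt\ell)^{k+1}.$$

*If $\mathcal V$ is restricted to affine fields, $\tau^m$ may be replaced by $1/m!$.*

*Proof.* **Truncation.** Multiply all rates by $\zeta\in\mathbb C$. For $|\zeta|<1/\tau$ the iterates stay in the unit ball. By Cauchy's estimate, the coefficient $\Psi_p$ of $\zeta^p$ has norm at most $\tau^p$. The terms with $p>m$ thus contribute at most $\tau^m$.

For affine fields, the constant and linear parts have norm at most one. Direct expansion then gives $\|\Psi_p\|\le\sigma_p(\eta)\le\tau^p/p!$, and the tail is at most $1/m!$.

**Expansion.** Let $\partial_{i,r}\phi(x)$ be the coefficient of $u^r$ in $\phi(x+uV_i(x))$. A *letter* is a nonempty string $\alpha=((j_1,r_1),\dots,(j_v,r_v))$ of batch indices and positive integers. Its weight is $|\alpha|=r_1+\dots+r_v$. Put $\partial_\alpha=\partial_{j_1,r_1}\cdots\partial_{j_v,r_v}$ and

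$$z_\alpha(s)=\sum\eta_{t_1}^{r_1}\cdots\eta_{t_v}^{r_v}\in[0,(\tau/\ell)^{|\alpha|}].$$

Here the sum is over steps $t_1<\dots<t_v$ of epoch $s$ that use the batches $j_1,\dots,j_v$. Composing the Taylor expansions of the steps gives

$$\Psi_p=\sum_{r\ge1}\ \sum_{|\alpha_1|+\dots+|\alpha_r|=p}\Big(\sum_{s_1<\dots<s_r}\prod_{i=1}^rz_{\alpha_i}(s_i)\Big)(\partial_{\alpha_1}\cdots\partial_{\alpha_r}\mathrm{id})(0).\tag{9}$$

If the radius of the ball is reduced by $1/p$, Cauchy's estimate shows that $\partial_{i,r}$ increases the supremum norm by at most the factor $p^r$. Each product in (9) has at most $p$ such operators, of total weight $p$. The last factor in (9) therefore has norm at most $p^p$ in $\mathcal X$.

**Centering.** Write $z_\alpha(s)=\bar z_\alpha+\tilde z_\alpha(s)$, where $\bar z_\alpha=\mathbb Ez_\alpha(s)$ does not depend on $s$. Expanding (9) marks each letter as either *mean* or *centered*.

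A marked sequence can be spelled one unit of weight at a time. Each unit raises the current exponent, opens a new pair, or opens a new marked letter. Hence there are at most $(1+B+2B)^p\le(4B)^p$ marked sequences of weight $p$. Likewise there are at most $(3B)^p$ unmarked ones.

Fix a marked sequence of weight $p\le m$ with $w$ mean letters and centered letters $\beta_1,\dots,\beta_j$. Its *defect* $\chi=p-w$ satisfies $j\le\sum_i|\beta_i|\le\chi$. Its scalar coefficient is the product of the means times

$$\sum_{s_1<\dots<s_j}\pi(s_1,\dots,s_j)\prod_{i=1}^j\tilde z_{\beta_i}(s_i),\tag{10}$$

where $\pi$ counts the placements of the mean letters. Explicitly,

$$\pi=\prod_{i=0}^j\binom{s_{i+1}-s_i-1}{w_i},$$

where $w_i$ is the number of mean letters in the $i$-th gap, $s_0=0$ and $s_{j+1}=\ell+1$. Thus $\pi$ is a polynomial of degree at most $m$, and $0\le\pi\le\ell^w/w!$ on the range of summation.

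The products in (10) are orthogonal, because the epochs are independent. There are at most $\ell^j$ of them. The full term therefore has $L^2$ norm at most

$$p^p\,(\tau/\ell)^p\,\ell^{j/2}\,\frac{\ell^w}{w!}
=\tau^p\,\frac{p^w}{w!}\,p^\chi\ell^{-\chi+j/2}
\le(e\tau)^p(m/\sqrt\ell)^{\chi}.$$

Since $4Be\tau<1/2$, the terms with $\chi>k$ have total $L^2$ norm at most $(m/\sqrt\ell)^{k+1}$. Put these terms and the truncated tail into $\mathcal R$.

**Dimension.** Every remaining scalar coefficient is a deterministic linear combination of the random variables

$$\sum_{s_1<\dots<s_j}\ \prod_{i=1}^js_i^{\nu_i}\,\tilde z_{\beta_i}(s_i),\qquad\sum_i\nu_i\le m,\quad\sum_i|\beta_i|\le k,$$

including the constant $1$ for $j=0$. There are at most $2(3B)^k\binom{m+k}k$ of these. So $M$ is a random combination of that many fixed elements of $\mathcal X$. ∎

### A.2. Joining the Blocks

Split the epochs as evenly as possible into $P=\lceil\max(1,100BT)\,e^k\rceil$ consecutive blocks. Since $k\le\lambda/2$, we have $P\le N$ for large $E$. Each block satisfies

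$$\tau\le4T/P\le e^{-k}/(25B),\qquad \ell\ge N/(2P)\ge Ee^{-k}/C.$$

Take $m=\lceil\lambda\rceil$, so that $m\le\sqrt\ell$ for large $E$ and $\tau^m\le E^{-k}$. For $\mathcal Q$ with $k$ fixed, take instead the least $m$ with $m!\ge E^k$, which is $O(\lambda/\log\lambda)$. In either case Lemma 1 bounds the remainder by

$$\varepsilon_1=2(\lceil\lambda\rceil/\sqrt\ell)^{k+1}\ge2E^{-k}.$$

Let $D_0$ be the dimension bound in Lemma 1. The ball of radius $2$ in the subspace has an $\varepsilon_1$-net that contains $0$ and has at most $(1+4/\varepsilon_1)^{D_0}\le e^{2k\lambda D_0}$ points. The distance from $\Psi$ to this net is at most $\|\mathcal R\|+\varepsilon_1$. This is immediate if $\|M\|\le2$, and otherwise $\|\mathcal R\|\ge1\ge\|\Psi\|$.

For each net point, choose an admissible block schedule whose image is nearest to it, up to an additive $\varepsilon_1$. The resulting list approximates $\Psi$ within $2\|\mathcal R\|+3\varepsilon_1$, hence within $5\varepsilon_1$ in $L^2$.

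Let $\mathcal G$ consist of all concatenations of these block schedules. Replace the blocks of $\omega$ by their approximations one at a time. At each replacement, both runs enter the block at the same point $x\in\Omega$, and the fields $-\nabla\mathcal L_i(x+\cdot)$ belong to $\mathcal V$.

The Hessians have norm at most one on $\Omega$, by Cauchy's estimate. Later steps therefore magnify the error by at most $\prod_t(1+\eta_t)\le e^{2T}$. The total $L^2$ error is at most

$$5Pe^{2T}\max\varepsilon_1\le\exp\Big(-\tfrac{k+1}2\big(\lambda-k-2\log\lambda-O(1)\big)\Big)\le\varepsilon,$$

by (7). Finally,

$$\log|\mathcal G|\le4k\lambda P(3B)^k\binom{m+k}k\le\lambda\Big(\frac{C(m+k)}{k}\Big)^k.$$

The two choices of $m$ give the two claims. ∎

## Appendix B. Proof of Theorem 3

We use two published results.

**Carbery–Wright [2].** There is an absolute constant $C_*$ such that every nonzero real polynomial $F$ of degree at most $r$ in independent uniform variables satisfies $\Pr(|F|\le t\,\mathbb E|F|)\le C_*r\,t^{1/r}$ for all $t>0$.

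**Ball [1].** Every section of the unit cube by an affine subspace of codimension $D$ has volume at most $2^{D/2}$. Ball treats central sections, and parallel sections are no larger by Brunn's theorem.

### B.1. Iterated Sums with Large Joint Entropy

For a word $w=w_1\cdots w_p$ in the batch indices, let $S_w=\sum\eta_{t_1}\cdots\eta_{t_p}$, summed over $t_1<\dots<t_p$ with $i_{t_j}=w_j$ for all $j$. We use the $D=n^k$ words

$$w(\nu)=3^{\nu_1}\,2\,3^{\nu_2}\,2\cdots2\,3^{\nu_k}\,1,\qquad\nu\in\{0,\dots,n-1\}^k,$$

where exponents denote repetition. Each has length at most $kn$.

Let $u_s,v_s,y_s$ be the rates of batches $1,2,3$ in epoch $s$. With $s_0=1$,

$$S_{w(\nu)}=\sum_{1\le s_1<\dots<s_k\le N}v_{s_1}\cdots v_{s_{k-1}}u_{s_k}\prod_{i=1}^k\sigma_{\nu_i}(y_{s_{i-1}},\dots,y_{s_i-1}).\tag{11}$$

The vector of these sums is therefore $S=Au$ for a $D\times N$ matrix $A$. Its column $A_s$ depends only on the rates $v,y$ before epoch $s$.

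**Lemma 2.** *Let $q\ge1$ be an integer and $\theta=\min(1,qh/2)$. The matrix with entries $(h/2)^j\binom gj$, for $1\le g\le nq$ and $0\le j<n$, has least singular value at least $\sqrt q\,(\theta/n)^n$.*

*Proof.* Let $f(g)=\sum_jc_j(h/2)^j\binom gj$. Its $j$-th forward difference at $0$ is $c_j(h/2)^j$, and this equals $f^{(j)}(\xi)$ for some $\xi\in[0,j]$.

For $1\le r\le q$, interpolate $f$ at the nodes $r+iq$, $0\le i<n$. On $[0,nq]$, the $j$-th derivative of each Lagrange basis polynomial is bounded by $n^j(nq)^{n-1-j}/q^{n-1}=n^{n-1}q^{-j}$. Hence

$$|c_j|\le n^{n-1}\theta^{-n}\sum_i|f(r+iq)|,\qquad\|c\|^2\le(n/\theta)^{2n}\sum_if(r+iq)^2 .$$

Sum the last inequality over $r$. ∎

**Lemma 3.** *There is a constant $C_1$ such that, with $\gamma=E^{-k/2}D^{-C_1kn}$, we have $\det(AA^\top)\ge(\gamma/h)^{2D}$ with probability at least $1/2$.*

*Proof.* Put $q=\lfloor N/(8Dkn)\rfloor\ge1$. Choose $4D$ disjoint windows of $knq+1$ consecutive epochs each.

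**One window.** Let the window start at $s_*$, and condition on all earlier epochs. Let $c\in\mathbb R^D$ be a unit vector determined by those epochs, and put

$$F=\sum_{s\text{ in the window}}\langle c,A_s\rangle^2 .$$

This is a polynomial of degree at most $2kn$ in the rates of the window. We first bound its conditional mean from below.

Averaging $\langle c,A_s\rangle$ over the window's $y$ variables can only reduce its second moment. The result is multilinear of degree at most $k-1$ in the window's $v$ variables. Take $s_i=s_*+g_1+\dots+g_i$ with $1\le g_i\le nq$. By (11), the coefficient of $v_{s_1}\cdots v_{s_{k-1}}$ in the averaged $\langle c,A_{s_k}\rangle$ is

$$Q(g)=\sum_\nu c'_\nu\prod_{i=1}^k(h/2)^{\nu_i}\binom{g_i}{\nu_i},\qquad c'=\prod_{s<s_*}(I+y_s\Lambda)\,c.$$

Here $(\Lambda c)_{\nu_1,\nu_2,\dots}=c_{\nu_1+1,\nu_2,\dots}$, with out-of-range entries zero. This operator accounts for the earlier $y$ variables in the factor $\sigma_{\nu_1}$. Since $\|\Lambda\|\le1$ and $h\le1/2$, we have $\|c'\|\ge\prod_s(1-y_s)\ge e^{-4T}$.

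The products $\prod_{i<k}(v_{s_i}-h/2)$ have squared norm $(h^2/12)^{k-1}$. They are orthogonal to one another and to multilinear polynomials of lower degree. Bessel's inequality and the $k$-th tensor power of Lemma 2 give

$$\mathbb EF\ge(h^2/12)^{k-1}\sum_gQ(g)^2\ge e^{-8T}(h^2/12)^{k-1}q^k(\theta/n)^{2kn}.$$

By Carbery–Wright, $F\ge(4C_*kn)^{-2kn}\,\mathbb EF$ with conditional probability at least $1/2$. Moreover $qh\ge T/(8BDkn)$, $h=2T/E$, and $\max(2,k,n)\le D$. So for a suitable $C_1$, the event $h\sqrt F\ge\gamma$ has conditional probability at least $1/2$. Call the window *successful* when it occurs.

**All windows.** Process the windows in order, building orthonormal vectors $\xi_1,\xi_2,\ldots\in\mathbb R^N$ supported on distinct windows. Suppose $j<D$ vectors have been built. Choose a unit vector $c$ orthogonal to $A\xi_1,\dots,A\xi_j$; this uses only earlier epochs.

If the next window is successful, let $\xi_{j+1}$ be the restriction of $A^\top c$ to that window, divided by $\sqrt F$. Then $\langle c,A\xi_{j+1}\rangle=\sqrt F$. So $A\xi_{j+1}$ has distance at least $\gamma/h$ from the span of its predecessors.

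The probability of obtaining $D$ vectors is at least

$$\Pr(\mathrm{Bin}(4D,1/2)\ge D)\ge1-e^{-D/2}\ge1/2.$$

In that case $\Xi=(\xi_1,\dots,\xi_D)$ satisfies $|\det(A\Xi)|\ge(\gamma/h)^D$. Since $AA^\top\succeq A\Xi\Xi^\top A^\top$, the lemma follows. ∎

### B.2. Least-Squares Losses That Record the Sums

Take a Euclidean space with an orthonormal basis $\delta_w$ indexed by the words of length at most $kn$. Let $J_i\delta_w=\delta_{wi}$ if $|w|<kn$, and $J_i\delta_w=0$ otherwise. The symmetric matrix $G_i=3I+J_i+J_i^\top$ has spectrum in $[1,5]$.

Let $R\ge kn$ be the least integer with $\sum_{p>R}T^p/p!\le\varepsilon$. Then $R\le kn+Cb/\log b$. With $\rho_r=(1+r/R)/30$, define

$$H_i=\bigoplus_{r=0}^R\rho_rG_i,\qquad W^*=\frac1{\sqrt{R+1}}\bigoplus_{r=0}^R\delta_\emptyset,\qquad\mathcal L_i(W)=\tfrac12\|H_i^{1/2}(W-W^*)\|^2.$$

Each $H_i$ has spectrum in $[1/30,1/3]$. Since $h\le1/2$ and $\|W^*\|=1$, all iterates lie in the unit ball about $W^*$. The gradients have norm at most $2/3$ on its complex unit neighborhood. Thus $\mathcal L\in\mathcal Q$.

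**Lemma 4.** *For this loss there is a function $\hat S$ of $Y$ such that, for every admissible cyclic schedule, each coordinate of $\hat S-S$ has root mean square at most $C^R\varepsilon$.*

*Proof.* Coordinate $(r,w)$ of $W^*-W_E$ is $\phi_w(\rho_r)/\sqrt{R+1}$, where

$$\phi_w(\rho)=\langle\delta_w,(I-\rho\eta_EG_{i_E})\cdots(I-\rho\eta_1G_{i_1})\delta_\emptyset\rangle.$$

A product of $|w|$ matrices $G_i$ can reach $\delta_w$ from $\delta_\emptyset$ only by appending a letter each time. So the coefficient of $\rho^{|w|}$ in $\phi_w$ is $(-1)^{|w|}S_w$.

The coefficient of $\rho^p$ has magnitude at most $(10T)^p/p!$. Since $\rho_r\le1/15$, truncating $\phi_w$ at degree $R$ changes its value at each node by at most $\varepsilon$.

Let $l_{r,p}$ be the coefficient of $\rho^p$ in the $r$-th Lagrange basis polynomial for these nodes. Then

$$\sum_{r=0}^R|l_{r,p}|\le\sum_{r=0}^R\frac{(16/15)^R(30R)^R}{r!\,(R-r)!}=\frac{(64R)^R}{R!}\le200^R.$$

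Set

$$\hat S_w=(-1)^{|w|}\sqrt{R+1}\sum_{r=0}^R l_{r,|w|}\,(W^*-Y)_{r,w}.$$

Truncation and Gaussian noise together give a root mean square error of at most $200^R(1+\sqrt{R+1})\,\varepsilon$. ∎

### B.3. From Entropy to Concealment

First keep $\mathcal L$ fixed. Condition on all rates other than $u$, and suppose that the event of Lemma 3 holds.

Write $A=(AA^\top)^{1/2}\Pi$, where $\Pi$ has orthonormal rows. By Ball's theorem, $\Pi u$ has density at most $(\sqrt2/h)^D$. Hence $S=Au$ has density at most $(\sqrt2/\gamma)^D$.

Write $\mathsf H$ for differential entropy. Lemma 4 and the Gaussian maximum entropy bound give, under this conditioning,

$$I(u;Y)\ge I(S;\hat S)\ge\mathsf H(S)-\mathsf H(S-\hat S)\ge D\log\frac{\gamma}{2\sqrt{\pi e}\,C^R\varepsilon}.$$

Off the event, the conditional information is nonnegative. Averaging and applying the chain rule, we obtain for this fixed loss

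$$I(\omega;Y)\ge\frac D2\Big(b-\frac{k\lambda}2-Ckn\log D-\frac{Cb}{\log b}\Big).\tag{12}$$

Now choose the prior. Let $O$ be a Haar-random orthogonal matrix, and give the client the losses $\mathcal L_i^O(W)=\mathcal L_i(O^\top W)$. These belong to $\mathcal Q$ and have endpoint $OW_E(\mathcal L,\omega)$. Gaussian noise is rotation invariant, so $I(\omega;Y\mid\mathcal L^O)$ is at least the right side of (12).

When the data are not given, the law of $Y$ given $\omega$ is that of $\varrho U+\varepsilon Z$. Here $\varrho=\|W_E(\mathcal L,\omega)\|\le2$, and $U$ is an independent uniform unit vector. Under the prior, therefore,

$$I(\omega;Y)\le I(\varrho;\varrho U+\varepsilon Z\mid U)\le\tfrac12\log(1+4/\varepsilon^2)\le b+1.$$

Substituting both estimates into (4) proves (8). ∎

## Appendix C. Proof of Theorem 1

By Proposition 1 and the inclusion $\mathcal Q\subset\mathcal A$, all four quantities lie between $\Delta_{\mathcal Q}-1/2$ and $K_{\mathcal A}+1/2$. Also $\Delta_{\mathcal Q}\le K_{\mathcal Q}+1/2$.

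**(i)** Since $a<(k+1)/2$, condition (7) holds for large $E$, and Theorem 2 gives the upper bounds.

For the lower bound, put $\delta=a-k/2>0$ and $n=\lfloor c\lambda/\log\lambda\rfloor$. For a small constant $c>0$,

$$Ckn\log D=Ck^2n\log n\le\delta\lambda/2.$$

The condition $8Dkn\le N$ holds for large $E$. Theorem 3 gives $\Delta_{\mathcal Q}=\Omega(\lambda n^k)$, which is the order in (5).

**(ii)** Put $x=\lambda/a\to\infty$ and fix $\delta\in(0,1)$. The integer $k=\lceil(2+\delta)a\rceil$ eventually satisfies the hypotheses of Theorem 2. Since $\log\lambda=\log a+\log x=o(a\log x)$, we get

$$\log K_{\mathcal A}\le(2+\delta+o(1))\,a\log x.$$

For the lower bound, take $k=\lfloor(2-\delta)a\rfloor$ and $n=\lfloor x/\log^2x\rfloor$. Then

$$\log D=(2-\delta+o(1))\,a\log x=o(\lambda),$$

so Theorem 3 applies. We have $b-k\lambda/2\ge\delta b/2$ and $kn\log D\le4a^2x/\log x=o(b)$. Hence $\Delta_{\mathcal Q}\ge D$ for large $E$. Letting $\delta\to0$ proves (6).

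**(iii)** Take $n=2$ and the largest $k$ with $16k2^k\le N$. Then $k=O(\lambda)$ and $D=\Omega(E/\lambda)$, and

$$k\lambda/2+Ckn\log D=O(\lambda^2).$$

If $a/\lambda$ exceeds a sufficiently large constant, this is at most $b/4$. For large $E$, also $Cb/\log b\le b/4$. Theorem 3 gives

$$\Delta_{\mathcal Q}\ge Db/4-b-1=\Omega(aE).\qquad∎$$
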